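# A Learning Automaton for Overflow Routing: Convergence and Approximation of Arbitrary Flows in Heavy Overload

Claude

*Autonomous unpublished manuscript*

The truncated linear reward automaton for routing telephone calls converges w.p.1 when there are two routes. We treat $K$ identical routes, where a blocked call tries all the others in an order that depends on its first choice. The system is heavily overloaded, and the gains are nonincreasing and square summable but not summable. If the routes are tried in cyclic order, the automaton converges w.p.1. Other orders can produce essentially any behavior. Given a continuous vector field $f$ that points inward on a sphere in $R^r$, and $\delta>0$, we choose $K$, the orders and a sufficiently heavy load so that, w.p.1, the log odds of certain groups of routes eventually solve $\dot q=f(q)$ to within $\delta$ per unit of rescaled time. In particular, there are systems which, from suitable initial values and with small gains, cycle forever with probability as near one as desired.

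## 1. INTRODUCTION

Reference [1] develops an averaging method for stochastic approximations with state dependent noise. Its principal example is an automaton, due to [2], which learns to route telephone calls. There are two routes. A call that finds its first choice full overflows to the other, and a first choice is reinforced whenever it accepts the call. The choice probability converges w.p.1 [1, Theorem 6]; constant gains are treated in [3]. With $K$ routes the algorithm is

$$X_{n+1}=\Gamma\Big[X_n+a_n\sum_j J_{jn}(\mathbf e_j-X_n)\Big]. \tag{1.1}$$

Here $X_n$ is the vector of choice probabilities, $\mathbf e_j$ is a unit vector, and $J_{jn}$ indicates that a call arrives at time $n$, chooses route $j$ first, and is accepted there. The map $\Gamma$ keeps the probabilities away from zero.

With more than two routes a new object appears: the table that says in which order a blocked call tries the others. How much can this table affect what is learned? If the routes are identical, it has no effect on the number of calls lost. One might expect the automaton to spread the traffic and settle down, as it does in models where the blocking probabilities are assumed to depend monotonically on the choice probabilities [4].

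We show that in heavy overload the table can make the automaton do almost anything. Fix the arrival probability, the number of lines per route and the total probability reserved by the truncation. For any continuous $f$ pointing inward on a sphere and any accuracy, there are a number $K$ and a table such that, for sufficiently long holding times, (1.1) eventually follows $\dot q=f(q)$ to that accuracy. This holds w.p.1 and from every initial condition (Theorem 5). The table can be obtained from the cyclic one, for which (1.1) converges, by moving each entry through an arbitrarily small fraction of its list. The number of routes is large and most calls are lost; nothing is claimed for moderate loads.

The closest earlier results concern differential equations with freely chosen coefficients. Competitive systems can contain arbitrary dynamics [5], and there are approximation theorems for Lotka–Volterra systems [6], replicator equations [7] and recurrent neural networks [8]. Chaos caused by large steps in routing games is studied in [9]. Here the steps tend to zero, the payoffs are produced by a queueing system, and only orderings can be chosen. Since a given matrix can then be matched only approximately, and the iterates are noisy, an invariant embedding would not suffice. The set on which the imitation takes place has to attract, and we make it attract every solution.

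Several ingredients are borrowed. The noise is averaged as in [1]. The link between linear reward schemes and the replicator equation is classical [10], as are loss systems with preference lists [11]. The expansion in Section 3 is a light traffic expansion in the manner of [12], applied to the free lines. The Liapunov function in Theorem 2 is the usual one for stable games [13], and Section 5 uses approximation by ramp functions [14].

Section 2 gives the model and its limit equation. Section 3 shows that, in overload, the payoff to a route is its mean position in the lists. Section 4 builds a table that imitates a given payoff matrix, and Section 5 builds a matrix that imitates a given vector field. The main theorem and examples are in Section 6.

## 2. THE ALGORITHM (1.1)

*The problem.* There are routes $0,\dots,K-1$, each with $N$ lines. At each instant $n$, one call arrives with probability $\mu$, and otherwise none does. Its first choice is $j$ with probability $X_n^j$. It tries the routes in the order of *list $j$*, which begins with $j$ and contains every route, and takes the first free line that it finds. If there is none, it is lost. Between consecutive instants, each call in progress ends with probability $\lambda$. These random choices are made independently.

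The $K$ lists form the *table*. Let $D_{ij}$ be the number of routes that precede $i$ in list $j$. The *cyclic table* has $D^0_{ij}=(i-j)\bmod K$.

For $d\ge2$, put $G_d=\{x\in R^d:\sum x_i=1,\ x_i\ge\kappa/d\}$. For a probability vector $y\in R^K$, define
$$\Gamma[y]_i=\max(\kappa/K,\vartheta y_i),$$
where $\vartheta\in(0,1]$ makes the sum equal to one. Thus whatever is added at the lower bound is taken proportionally from the other components. For $K=2$ this is the truncation of [1], at $\kappa/2$ and $1-\kappa/2$.

*Assumptions.* The following hold throughout. A prime denotes transpose, and $C,c$ are positive constants which may change from line to line.

(A1) $N\ge1$; $\ \mu,\lambda,\kappa\in(0,1)$; $\ X_0\in G_K$. The initial occupancy is arbitrary.

(A2) $1>a_0\ge a_1\ge\cdots>0$, $\ \sum a_n=\infty$, $\ \sum a_n^2<\infty$.

*Some definitions.* Let $Z_n$ be the vector of the numbers of free lines just before instant $n$. If $X_n$ is frozen at $x$, then $Z_n$ is a finite Markov chain whose transition matrix $P_x$ is affine in $x$. Every state leads to the state with all lines free, so there is a unique invariant law $\pi_x$, smooth in $x$. Put $\beta_i(x)=\pi_x\{z_i>0\}$. Let $X(\cdot)$ be the piecewise linear function equal to $X_n$ at $t_n=\sum_{i<n}a_i$.

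For a continuous *payoff* $u:G_d\to R^d$, consider

$$\dot x_i=x_i\,(u_i(x)+\nu_i-\bar u),\qquad \bar u=\sum_jx_j(u_j(x)+\nu_j). \tag{2.1}$$

A solution is a Lipschitz $G_d$-valued function satisfying (2.1) a.e., for some measurable $\nu_i\ge0$ that vanish when $x_i>\kappa/d$.

We have $\dot x_i=0$ a.e. on $\{x_i=\kappa/d\}$. Hence $\bar u$ is a weighted mean of those $u_i$ for which $x_i>\kappa/d$, and a.e.

$$\nu_i\dot x_i=0,\qquad 0\le\nu_i\le\max_j u_j-\min_j u_j. \tag{2.2}$$

Adding the same function to every $u_i$ does not change the solutions. Multiplying $u$ by a positive constant rescales time.

Let $\mathcal A\subset G_d$ be compact, possibly empty. A *trajectory of $(u,\mathcal A)$* is either a solution on $(-\infty,\infty)$, or a solution on $[0,\infty)$ that starts in $\mathcal A$. A path $y(\cdot)$ is *$(T,\varepsilon)$-close to $(u,\mathcal A)$ at $t$* if some trajectory $x(\cdot)$ and some time $t'$ satisfy $|y(t+s)-x(t'+s)|\le\varepsilon$ for $0\le s\le T$.

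**LEMMA.** *Fix $T,\varepsilon>0$ and $\mathcal A$.*

(i) *If $\tilde u$ is sufficiently near $u$ in the uniform norm, then every trajectory of $(\tilde u,\mathcal A)$ is $(T,\varepsilon)$-close to $(u,\mathcal A)$ at all times.*

(ii) *W.p.1, $X(\cdot)$ is $(T,\varepsilon)$-close to $(\mu\beta,\mathcal A)$ at all large times.*

(iii) *There are a neighborhood $O$ of $\mathcal A$ in $G_K$ and a constant $C$, independent of the gains, such that if $X_0\in O$, then the closeness in* (ii) *holds at all $t\ge0$ with probability at least $1-C(\sum a_n^2)^{1/2}$.*

*Proof. Part 1.* Suppose that (i) fails for payoffs $u^j\to u$, trajectories $x^j$ and times $s_j$. Pass to a subsequence. If the $x^j$ are defined on the whole line, or if $s_j\to\infty$, shift $s_j$ to the origin. Otherwise we may suppose that $s_j$ converges and $x^j(0)\in\mathcal A$.

By (2.2), the $x^j$ are uniformly Lipschitz and the $\nu^j$ are uniformly bounded. Take a locally uniform limit $x$ and a weak* limit $\nu$. Then (2.1) holds, and $\nu_i$ vanishes a.e. on the open set $\{x_i>\kappa/d\}$. So $x$ is a trajectory of $(u,\mathcal A)$, a contradiction.

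*Part 2. The truncation.* Put $H_n=\sum_jJ_{jn}(\mathbf e_j-X_n)$ and $y=X_n+a_nH_n$. Write $\Gamma[y]=\vartheta y+a_n\zeta_n$. Then $\zeta_n\ge0$, $\ a_n\sum_i\zeta_n^i=1-\vartheta$, and $\zeta_n^i=0$ unless $X_{n+1}^i=\kappa/K$.

Since $y_i\ge(1-a_n)\kappa/K$, we have $a_n\zeta_n^i\le(\kappa/K)(1-\vartheta+a_n)$. Summing over $i$ gives $\sum_i\zeta_n^i\le\kappa/(1-\kappa)$. Define
$$\bar h_i(x)=\mu x_i(\beta_i(x)-x'\beta(x)),\qquad \psi_n=H_n-\bar h(X_n).$$
Then

$$X_{n+1}-X_n=a_n\Big[\bar h(X_n)+\psi_n+\zeta_n-X_n\sum_i\zeta_n^i\Big]+O(a_n^2). \tag{2.3}$$

*Part 3. The noise.* The conditional mean of $H_n$, given the history before instant $n$, is $h(X_n,Z_n)$, where
$$h(x,z)=\mu\sum_jx_jI\{z_j>0\}(\mathbf e_j-x).$$
Its $\pi_x$-mean is $\bar h(x)$. Let $w(x,\cdot)$ be the solution of $w-P_xw=h-\bar h$ with $\pi_x$-mean zero. It is smooth in $x$. Therefore
$$\psi_n=m_n+w(X_n,Z_n)-w(X_{n+1},Z_{n+1})+O(a_n),$$
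where the $m_n$ are bounded martingale differences. By (A2), summation by parts and Doob's inequality, $\sum a_n\psi_n$ converges w.p.1. Moreover, $\Xi=\sup_n|\sum_{k<n}a_k\psi_k|$ satisfies $E\Xi\le C(\sum a_n^2)^{1/2}$ when $\sum a_n^2\le1$.

*Part 4.* On a sample path where the series converges, apply the argument of Part 1 to (2.3), along times tending to infinity. The limits solve (2.1) with $u=\mu\beta$, where $x_i\nu_i$ is the weak* limit of the interpolated $\zeta_n^i$. This proves (ii).

The same argument applies to any sequence of sample paths along which $a_0$, $\Xi$ and the distance from $X_0$ to $\mathcal A$ tend to zero. So closeness holds at all times if these three numbers are below some fixed positive bound. Since $a_0\le(\sum a_n^2)^{1/2}$, Markov's inequality gives (iii), after enlarging $C$. Q.E.D.

## 3. THE OVERLOADED SYSTEM

Put
$$\theta=\frac{N^2\lambda^2(2-\mu)}{\mu},\qquad \beta^0=\frac{N\lambda}{\lambda+\mu(1-\lambda)},\qquad u_i^\lambda(x)=\frac{\mu(\beta_i(x)-\beta^0)}{\theta}.$$
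The payoffs $\mu\beta$ and $u^\lambda$ have the same solutions, up to the time factor $\theta$.

**THEOREM 1.** *Fix $K,N,\mu,\kappa$ and the table. As $\lambda\to0$, $u^\lambda(x)\to Dx$ uniformly on $G_K$, together with its first derivatives.*

*Proof.* All estimates are uniform in $x$. Write $\pi=\pi_x$ and $|z|=\sum z_i$. In one step, $|z|$ falls by at most one. If it is positive, it falls with probability at least $\mu(1-\lambda)^{NK}$. It rises by $k$ or more with probability $O(\lambda^k)$. Equating the stationary flows between $\{|z|<s\}$ and $\{|z|\ge s\}$ gives, by induction on $s$,

$$\pi\{|z|=s\}=O(\lambda^s). \tag{3.1}$$

Define
$$B_i=\sum_jx_j\,\pi\{z_i>0,\text{ and }z_k>0\text{ for some }k\text{ preceding }i\text{ in list }j\}.$$
The stationary probability that a line of route $i$ is seized at a given instant is $\mu(\beta_i-B_i)$. Since the mean of $z_i$ is stationary,
$$(1-\lambda)\mu(\beta_i-B_i)=\lambda(N-Ez_i)=\lambda(N-\beta_i)+O(\lambda^3).$$
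By (3.1), $B_i=O(\lambda^2)$. Hence

$$\beta_i=\beta^0+B_i+O(\lambda^3),\qquad \pi(\mathbf e_i)=N\lambda/\mu+O(\lambda^2). \tag{3.2}$$

For $i\ne k$, the balance equation at the state $\mathbf e_i+\mathbf e_k$ is
$$\mu\,\pi(\mathbf e_i+\mathbf e_k)=N^2\lambda^2+(1-\mu)N\lambda\,[\pi(\mathbf e_i)+\pi(\mathbf e_k)]+O(\lambda^3).$$
Thus $\pi(\mathbf e_i+\mathbf e_k)=\theta/\mu+O(\lambda^3)$ for every such pair. By (3.1),
$$B_i=(\theta/\mu)\sum_jD_{ij}x_j+O(\lambda^3).$$
With (3.2), this gives the uniform convergence.

At $\lambda=0$ the chain still has a single recurrent class, the state $0$. So the linear system defining $\pi$ remains nonsingular there, and $\beta$ is smooth in $(x,\lambda)$ up to $\lambda=0$. By Taylor's formula, the derivatives in $x$ of the remainder are also $O(\lambda^3)$. Q.E.D.

Since $D^0_{ij}+D^0_{ji}=K$ for $i\ne j$, the cyclic table satisfies

$$\eta'D^0\eta=-\tfrac K2|\eta|^2\qquad\text{whenever }\sum\eta_i=0. \tag{3.3}$$

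**THEOREM 2.** *Suppose that $\eta'D\eta<0$ for all $\eta\neq0$ with $\sum\eta_i=0$, as holds for the cyclic table. If $\lambda$ is sufficiently small, then $X_n$ converges w.p.1 to a point that does not depend on the initial condition.*

*Proof.* Put $u=u^\lambda$. For small $\lambda$, Theorem 1 gives $(x-y)'(u(x)-u(y))\le-c|x-y|^2$ on $G_K$. By Brouwer's theorem there is $x^*\in G_K$ with $(x-x^*)'u(x^*)\le0$ for all $x\in G_K$.

Let $V=\sum x_i^*\log(x_i^*/x_i)$. Along a solution, $(x-x^*)'\nu\le0$. Hence
$$\dot V=(x-x^*)'(u(x)+\nu)\le-c|x-x^*|^2\le-cV.$$
As $V$ is bounded on $G_K$, every solution on the whole line is identically $x^*$. Apply part (ii) of the Lemma with $\mathcal A$ empty. Q.E.D.

## 4. A TABLE FOR A GIVEN MATRIX

Let $K=dm$. Say that route $i$ has *type* $I=i\bmod d$, and write $i\in I$. Let $p_I(x)=\sum_{i\in I}x_i$. Then $p$ maps $G_K$ into $G_d$. For $\mathcal A\subset G_d$, put
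$$\mathcal A_K=\{x:\ x_i=p_I/m\text{ for all }i\in I\text{ and all }I,\text{ for some }p\in\mathcal A\}.$$

**THEOREM 3.** *Let $A$ be a $d\times d$ matrix whose columns sum to zero, and fix $\varepsilon>0$ sufficiently small, depending on $A$ and $\kappa$. For all large $m$ there are a table $D$ and a $d\times d$ matrix $A^{(m)}$ such that $|D_{ij}-D^0_{ij}|<d$, $\ A^{(m)}\to\varepsilon A$ as $m\to\infty$, and the following holds. For every compact $\mathcal A\subset G_d$, the map $p(\cdot)$ takes each trajectory of $(Dx,\mathcal A_K)$ to a trajectory of $(A^{(m)}p,\mathcal A)$.*

*Proof. Part 1. The table.* Cut each cyclic list into $m$ consecutive *rounds* of $d$ entries. Every round contains one route of each type. In round $k$ of a list whose first entry has type $J$, put the route of type $I$ in position $\varphi_{Jk}(I)$, where $\varphi_{Jk}$ is a permutation of $\{0,\dots,d-1\}$. Leave round $0$ unchanged, so that list $j$ still begins with $j$.

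Choose the $\varphi_{Jk}$, $k\ge1$, independently at random, with
$$E\varphi_{Jk}(I)=(d-1)/2+\varepsilon A_{IJ}.$$
This is possible for small $\varepsilon$. Indeed, the convex hull of the permutation vectors contains a neighborhood of its center, within the hyperplane where the coordinate sum is fixed.

Put $Y_{IJ}(k)=\varphi_{Jk}(I)-(d-1)/2-\varepsilon A_{IJ}$ for $0\le k<m$. These variables are bounded by $d$, and have mean zero for $k\ge1$. By Hoeffding's inequality and a union bound, for all large $m$ there is a choice for which

$$\Big|\sum_{k=0}^{m-1}Y_{IJ}(k)\,\omega^k\Big|\le m^{2/3}\quad\text{for all }I,J\text{ and all }\omega\text{ with }\omega^m=1. \tag{4.1}$$

Fix such a choice.

*Part 2. Properties of $D$.* For $i\in I$ and $j\in J$, let $k=\lfloor D^0_{ij}/d\rfloor$ be the round containing $i$ in list $j$. Then $D_{ij}=dk+\varphi_{Jk}(I)$ and $D^0_{ij}=dk+((I-J)\bmod d)$. Hence
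$$D=D^0+B+Y,$$
where $B_{ij}$ depends only on the types, and $Y_{ij}=Y_{IJ}(k)$.

Each $(I,J)$ block of these matrices is an $m\times m$ circulant. By (4.1), the operator norm of $Y$ is at most $dm^{2/3}$. If $\eta$ sums to zero over each type, then $\eta'B\eta=0$. So (3.3) gives, for large $m$,

$$\eta'D\eta\le-\tfrac K4|\eta|^2. \tag{4.2}$$

All rows and columns of the $(I,J)$ block of $D$ have the same mean. Write this mean as $(K-1)/2+A^{(m)}_{IJ}$. By (4.1) with $\omega=1$,
$$|A^{(m)}_{IJ}-\varepsilon A_{IJ}|\le m^{-1/3}.$$
Taking $\varepsilon$ small and $m$ large, we may suppose that $|A^{(m)}_{IJ}|\le\kappa/16$.

We now use the equivalent payoff $u_i=(Dx)_i-(K-1)/2$. Write $x_i=p_I/m+\eta_i$ for $i\in I$. The equality of the row and column means gives

$$\frac1m\sum_{i\in I}u_i=(A^{(m)}p)_I,\qquad x'u=p'A^{(m)}p+\eta'D\eta. \tag{4.3}$$

*Part 3. Routes of the same type become equally likely.* Let $g_I$ be the geometric mean of the $x_i$, $i\in I$, and put $S=m\sum_Ig_I$. Then $\kappa\le S\le1$, and $S=1$ exactly when $\eta=0$.

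Write $\bar x=p_I/m$. For $i\in I$,
$$\log\frac{x_i}{\bar x}\ \ge\ \frac{\eta_i}{x_i}=\frac{\eta_i}{\bar x}-\frac{\eta_i^2}{x_i\bar x}.$$
Average over $i\in I$, and use $1-t\le-\log t$ and $x_i\ge\kappa/K$. This gives $p_I-mg_I\le(K/\kappa)\sum_{i\in I}\eta_i^2$. Thus

$$1-S\le(K/\kappa)|\eta|^2. \tag{4.4}$$

Let $\hat g_I=mg_I/S$. This is a probability vector, and $\sum_I|\hat g_I-p_I|\le2(1-S)$. By (2.1) and (4.3),
$$\frac{\dot S}{S}=(\hat g-p)'A^{(m)}p-\eta'D\eta+\sum_I\sum_{i\in I}\nu_i\Big(\frac{g_I}{S}-x_i\Big).$$
The first term is at least $-\kappa(1-S)/8$. The second is at least $\kappa(1-S)/4$, by (4.2) and (4.4). The third is nonnegative, since $\nu_i>0$ implies $x_i=\kappa/K\le g_I$. Therefore
$$\dot S\ge(\kappa^2/8)(1-S).$$

It follows that $S\equiv1$ on every solution defined on the whole line, and on every solution starting in $\mathcal A_K$. For these, $x_i=p_I/m$. Sum (2.1) over each type and use (4.3). Then $p$ solves (2.1) on $G_d$ with payoff $A^{(m)}p$, where $\nu_I$ is the mean of the $\nu_i$, $i\in I$. Q.E.D.

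## 5. A MATRIX FOR A GIVEN VECTOR FIELD

We will need

(A3) $f:R^r\to R^r$ is continuous, and for some $R>0$, $\ q'f(q)<0$ when $|q|=R$.

For $p\in G_d$, $d>r$, define the log odds
$$q(p)=\big(\log(p_1/p_0),\dots,\log(p_r/p_0)\big).$$
The payoffs at our disposal are linear in $p$. The nonlinearity needed for $f$ will come from the truncation: a component that pursues a linear target, but cannot pass its lower bound, computes a ramp function.

**THEOREM 4.** *Assume* (A3), *and let $\delta>0$. There are $d>r$, a $d\times d$ matrix $A$, a number $\gamma>0$ and a compact set $\mathcal A\subset G_d$ with $q(\mathcal A)=\{|q|\le R\}$, such that on every trajectory of $(Ap,\mathcal A)$,*
$$|q|\le R,\qquad |\dot q/\gamma-f(q)|\le\delta\quad\text{a.e.}$$

*Proof. Part 1. Approximation of $f$.* Set $q_0=0$ and $\rho_i=e^{q_i}/\sum_{j=0}^re^{q_j}$ for $0\le i\le r$. The function
$$\Psi(q)=-\frac1{r+1}\sum_{i=0}^r\log\rho_i$$
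is strictly convex, has its minimum at $0$, and has partial derivatives $\rho_i-1/(r+1)$. So $q'\nabla\Psi>0$ for $q\ne0$, and $|\nabla\Psi|$ is bounded away from zero on $\{|q|\ge R\}$.

Put $F=f$ for $|q|\le R$. For $|q|\ge R$, put
$$F(q)=(1-s)f(Rq/|q|)-s\nabla\Psi(q),\qquad s=\min(1,|q|-R).$$
Then $q'F(q)<0$ for $|q|\ge R$. As a function of $\rho$, $F$ extends continuously to the closed simplex.

Let $\Omega$ be a compact sublevel set of $\Psi$ containing $\{|q|\le R+1\}$. Choose $\delta_1\in(0,\delta]$ so small that

$$2\delta_1\le|\nabla\Psi|\ \text{ off }\Omega,\qquad q'F(q)+\delta_1|q|<0\ \text{ on }\Omega\cap\{|q|\ge R\}. \tag{5.1}$$

The ramps $(b'\rho)^+$, $b\in R^{r+1}$, span a dense set of continuous functions on the simplex. Indeed, the functions $e^{b'\rho}$ do so by the Stone–Weierstrass theorem, and each is a uniform limit of piecewise linear functions of $b'\rho$. Constants can be absorbed in $b$, since $\sum\rho_i=1$. Thus there are $b_k\in R^{r+1}$ and $c_k\in R^r$, indexed by $k=r+1,\dots,d-1$, with

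$$\Big|F-\sum_kc_k(b_k'\rho)^+\Big|\le\delta_1/3. \tag{5.2}$$

Put $l=\kappa/d$. By adding terms with $b_k=0$ and $c_k=0$, we may suppose that

$$l<\tfrac12(1-\kappa)\min_{q\in\Omega}\min_i\rho_i. \tag{5.3}$$

*Part 2. The matrix.* In the rest of the proof, $i$ ranges over $0,\dots,r$ and $k$ over $r+1,\dots,d-1$. Put
$$\sigma=\sum_ip_i,\qquad \sigma_0=1-(d-r-1)l\ge1-\kappa,\qquad L_k(p)=\sum_ib_{ki}p_i=\sigma\,b_k'\rho.$$
For small $\alpha>0$ and $\gamma\ge0$, define

$$u_0=0,\qquad (u_1,\dots,u_r)=\frac{\gamma}{\alpha\sigma_0}\sum_kc_k(p_k-l),\qquad u_k=l+\alpha L_k(p)-p_k. \tag{5.4}$$

These functions are affine, so $u=Ap$ on $G_d$ for a matrix $A$. Let
$$y_k=p_k-l-\alpha L_k(p)^+,\qquad \mathcal M=\{p\in G_d:\text{all }y_k=0\},\qquad \mathcal A=\mathcal M\cap\{|q|\le R\}.$$
On $\mathcal M$ we have $\sigma=\sigma_0/(1+\alpha\sum_k(b_k'\rho)^+)$. For small $\alpha$, this and (5.3) show that every $q$ with $|q|\le R$ is attained on $\mathcal A$. By (5.2), for small $\alpha$ and $\gamma>0$ we also have

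$$|(u_1,\dots,u_r)/\gamma-F(q)|<\delta_1,\qquad \sigma>\tfrac12(1-\kappa) \tag{5.5}$$

on a neighborhood of $\mathcal M$. This neighborhood does not depend on $\gamma$.

*Part 3. For $\gamma=0$ and small $\alpha$, all trajectories lie in $\mathcal M$.* Take $\alpha$ so small that $l+\alpha|L_k|\le1/d$ on $G_d$. We first show that a.e.

$$|y_k|\le2|\dot p|/l. \tag{5.6}$$

For any index $I$, write $v_I=\dot p_I/p_I=u_I+\nu_I-\bar u$. Then $|v_I|\le|\dot p|/l$.

If $y_k>0$, then $p_k>l$, $\nu_k=0$ and $u_k\le-y_k$. As $u_0=0$, we get $v_0-v_k\ge y_k$.

If $y_k<0$, then $L_k>0$ and $u_k=|y_k|$. Let $I$ index a largest component of $p$. Then $p_I\ge1/d>l$, so $\nu_I=0$ and $u_I\le0$. Hence $v_k-v_I\ge|y_k|$. This proves (5.6).

With $L^-=\max(-L,0)$, define
$$W=\tfrac12\sum_k\big[(p_k-l-\alpha L_k)^2-(\alpha L_k^-)^2\big]=\sum_k\big[\tfrac12y_k^2+\alpha L_k^-y_k\big].$$
Since $y_k\ge0$ when $L_k<0$, we have $0\le W\le C\max|y_k|$, and $W$ vanishes exactly on $\mathcal M$. The first expression shows that $W$ is continuously differentiable and
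$$\dot W=-u'\dot p-\alpha\sum_ky_kL_k(\dot p).$$
By (2.1) and (2.2), $u'\dot p=\sum_I\dot p_I^2/p_I\ge|\dot p|^2$. If $4\alpha\sum_k|b_k|\le l$, then (5.6) yields
$$\dot W\le-\tfrac12|\dot p|^2\le-cW^2.$$
So $W\equiv0$ on every solution that starts in $\mathcal A$ or is defined on the whole line.

*Part 4. Small positive $\gamma$.* Fix $\alpha$ as above. By Part 3 and part (i) of the Lemma, for small $\gamma>0$ every trajectory stays in the neighborhood where (5.5) holds.

Now $\dot q_i=u_i+\nu_i-\nu_0$ for $1\le i\le r$. Hence
$$\dot\Psi=\nabla\Psi'(u_1,\dots,u_r)+\sum_{i=0}^r\Big(\rho_i-\frac1{r+1}\Big)\nu_i.$$
If $\nu_i>0$, then $\rho_i$ is a smallest component of $\rho$. So the last sum is nonpositive. Off $\Omega$ we have $F=-\nabla\Psi$, and (5.1), (5.5) give $\dot\Psi\le-2\gamma\delta_1^2$. Since $\Psi(q(p))$ is bounded on $G_d$, every trajectory has $q\in\Omega$ at all times.

By (5.3) and (5.5), $p_i=\sigma\rho_i>l$ for $0\le i\le r$. Thus these $\nu_i$ vanish, and $|\dot q/\gamma-F(q)|\le\delta_1$. By (5.1), $|q|^2$ decreases at a rate bounded away from zero while $|q|\ge R$. Therefore $|q|\le R$ throughout, and there $F=f$. Q.E.D.

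## 6. APPROXIMATION OF FLOWS BY THE AUTOMATON

For a $G_K$-valued path $x(\cdot)$ and a time scale $\tau>0$, put $Q(t)=q(p(x(\tau t)))$. The components of $Q$ are the log odds of choosing a route of type $1,\dots,r$ against a route of type $0$. Define the error

$$\Delta(t)=(|Q(t)|-R)^++\sup_{0\le s\le1}\Big|Q(t+s)-Q(t)-\int_t^{t+s}f(Q(s'))\,ds'\Big|. \tag{6.1}$$

For a $G_d$-valued path, use the same definition with $p(\cdot)$ omitted.

**THEOREM 5.** *Fix $N\ge1$, $\ \mu,\kappa\in(0,1)$ and $\delta>0$, and assume* (A3). *There is $d>r$ such that, for every sufficiently large multiple $K$ of $d$, there is a table with $|D_{ij}-D^0_{ij}|<d$ and with the following property. For each sufficiently small $\lambda$ there is $\tau>0$ such that, under* (A1) *and* (A2), *the path $X(\cdot)$ satisfies:*

(a) *For every initial condition, $\limsup_{t\to\infty}\Delta(t)\le\delta$ w.p.1.*

(b) *There is a relatively open set $O\subset G_K$, whose image under $q(p(\cdot))$ contains $\{|q|\le R\}$, such that for $X_0\in O$,*
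$$P\Big\{\sup_{t\ge0}\Delta(t)>\delta\Big\}\le C\Big(\sum a_n^2\Big)^{1/2}.$$
*Neither $O$ nor $C$ depends on the gains.*

*Proof.* For fixed $\tau$, the error $\Delta(t)$ is a uniformly continuous function of the path on $[\tau t,\tau(t+1)]$. So the Lemma transfers a bound on $\Delta$ from one system to a nearby one, with as small a loss as desired. We do this three times.

Take $d,A,\gamma,\mathcal A$ from Theorem 4, with $\delta/4$ for $\delta$. Subtract from each column of $A$ its mean, which does not change the solutions. Fix $\varepsilon$ as in Theorem 3, and put $\tau_1=1/(\varepsilon\gamma)$. On the time scale $\tau_1$, every trajectory of $(\varepsilon Ap,\mathcal A)$ has $\Delta\le\delta/4$.

By part (i) of the Lemma, for all large $m$ every trajectory of $(A^{(m)}p,\mathcal A)$ has $\Delta\le\delta/2$. By Theorem 3, so does every trajectory of $(Dx,\mathcal A_K)$.

Fix $m$ and the table. By Theorem 1 and part (i) of the Lemma, for all small $\lambda$ every trajectory of $(u^\lambda,\mathcal A_K)$ has $\Delta\le3\delta/4$. The same bound holds for $(\mu\beta,\mathcal A_K)$ on the time scale $\tau=\tau_1/\theta$.

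Finally, parts (ii) and (iii) of the Lemma give (a) and (b). The set $O$ contains $\mathcal A_K$, whose image is $\{|q|\le R\}$. Q.E.D.

**COROLLARY.** *Let $f$ also be locally Lipschitz, let $\Lambda\subset\{|q|<R\}$ be a nonempty, compact, invariant and asymptotically stable set for $\dot q=f(q)$, and let $\varepsilon_0>0$. If $\delta$ in Theorem 5 is sufficiently small, there is a nonempty open set of initial values $X_0$ for which the following hold with probability at least $1-C(\sum a_n^2)^{1/2}$.*

(i) *$q(p(X_n))$ stays within $\varepsilon_0$ of $\Lambda$ for all $n$.*

(ii) *If $f$ has no zero in $\Lambda$, then $X_n$ does not converge.*

(iii) *If $\Lambda$ is a periodic orbit, then the limit set of $q(p(X_n))$ is within Hausdorff distance $\varepsilon_0$ of $\Lambda$.*

*Proof.* Let $\Phi_s$ be the flow of $f$. Choose $\varepsilon_1<\varepsilon_0$ so that the closed $\varepsilon_1$-neighborhood $U$ of $\Lambda$ lies in $\{|q|<R\}$ and in the domain of attraction, and so that orbits from $U$ stay within $\varepsilon_0/2$ of $\Lambda$. Choose $T$ so that $\Phi_T(U)$ is within $\varepsilon_1/2$ of $\Lambda$. Take $X_0\in O$ with $Q(0)$ in the interior of $U$.

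On the event $\{\sup_t\Delta(t)\le\delta\}$, Gronwall's inequality gives
$$|Q(t+s)-\Phi_s(Q(t))|\le C_T\delta,\qquad 0\le s\le T,$$
whenever $Q(t)\in U$. The constant $C_T$ depends only on $f$, $R$ and $T$, for $\delta\le1$. If $C_T\delta<\varepsilon_1/2$, induction gives $Q(jT)\in U$ for all $j$, and (i) follows.

If $X_n$ converges on this event, then by (6.1) the limit $q^*$ of $Q$ lies in $U$ and satisfies $|f(q^*)|\le\delta$. Under the hypothesis of (ii), this is impossible for small $\varepsilon_1$ and $\delta$.

For (iii), take $T$ at least as large as the period, and $\varepsilon_1$ so small that every orbit from $U$ passes within $\varepsilon_0/2$ of each point of $\Lambda$ during one period. Then $Q$ passes within $\varepsilon_0$ of each point of $\Lambda$ in every interval $[jT,(j+1)T]$. Q.E.D.

**Examples.** Take $r=2$, $R=2$ and $f(q)=(1-|q|^2)q+(-q_2,q_1)$. Under the conditions of the Corollary, the log odds of three groups of identical routes circle forever near $|q|=1$, although the traffic is stationary and the gains tend to zero.

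The Lorenz equations satisfy (A3) after the usual translation of the third coordinate. So there is a table for which, w.p.1, the automaton eventually follows them to any prescribed accuracy in the sense of (6.1).

If $f$ has finitely many designated attractors, a single $\delta$ serves for all of them. One table can therefore have any prescribed finite number of distinct long run behaviors, selected by the initial value.

**Remark.** Under (A3), $f$ has a zero in the ball. Part (a) of Theorem 5 does not exclude convergence to a point near that zero, which is why nonconvergence is asserted only with probability near one. We have not determined the smallest $K$ for which cycling can occur, or whether Theorem 5 persists at a fixed loss probability.
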